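\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\done}{\ \rule{0.5em}{0.5em}}
\title{Independent Random Attention with Few Unobserved References: Identification from Logarithmically Many Menus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, I ask how many menus are needed to identify preferences, attention and unobserved reference alternatives, when attention is independent across alternatives and exact choice probabilities, including abstention, are observed. With $n$ alternatives and no references, the smallest collection fixed in advance has exactly $\lceil\log_2 n\rceil+1$ menus. With at most $d$ references, $1\le d\le n-2$, it has $O(d^3\log n)$ menus, which is optimal up to a factor of order $\log(d+1)$ when $n\geq d^4$. If menus are chosen sequentially, the optimal order is $d\log n/\log(d+1)$. The main result covers aggregate data from $K$ unobserved types, each with its own preference, its own attention and at most $d$ references. When $n$ is large relative to $K$ and $d$, one collection of $\mathrm{poly}(K,d)\log n$ menus identifies the population among all populations with at most $K$ types. This holds for every profile of preferences and references, and for almost all shares and attention parameters.
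\end{abstract}

\section{Introduction}

A decision-maker (DM) may pass over an alternative because she dislikes it or because she has not noticed it. Models of random attention separate these explanations by comparing choices across menus. In the independent random attention (IRA) model of \cite{MM14}, the analyst deletes one alternative and checks whose choice probability rises. Uncovering a ranking of $n$ alternatives in this way takes at least $n$ menus, and many identification theorems assume that all $2^n-1$ menus are observed. Large markets seldom supply that much variation.

\cite{Bansal} adds unobserved \textit{references} to the IRA model. These are alternatives that the DM never overlooks. His model, the RAM-UR-IRA, runs from the IRA model, with no references, to rational choice, where every alternative is a reference. He proves that complete data identify it. For a nonparametric version he also suggests, on the basis of an example, that few observations should be enough when references are few. This raises two questions. How many menus are needed? And does the answer survive when the data pool people who differ in their tastes and their references? Both questions arise in applications.

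\begin{itemize}
\item \textbf{Example 1: Assortment Experiments.} A seller has many visitors but can maintain only a few versions of its catalogue. A loyal customer always notices her usual brand. Any catalogue containing that brand conceals how she ranks the products below it, and the seller does not know which brand to withhold.
\item \textbf{Example 2: Aggregate Sales.} The seller records only total purchases from each catalogue. Customer segments have unrelated rankings and are loyal to different brands. No customer is followed over time, and no one's segment is known.
\end{itemize}

Throughout, the analyst observes exact choice probabilities, including the probability of abstention, on a collection of menus. I first characterize the collections that identify almost every DM with at most $d$ references, and give a slightly stronger condition that identifies every such DM (Theorem 1). Without references, the minimum number of menus fixed in advance is $\lceil\log_2n\rceil+1$. For 1,024 alternatives this is 11 menus, whereas a fully attentive DM requires all 523,776 binary menus. For a fixed number of references the requirement remains logarithmic. I determine the dependence on $d$ up to a logarithmic factor for menus fixed in advance, provided that $n\ge d^4$ (Theorem 2), and up to a constant factor for menus chosen sequentially (Theorem 3).

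The main result, Theorem 4, is that the logarithmic rate survives heterogeneity. Fix the number $K$ of types and the bound $d$ on the references of each, and let $n$ be large. Then aggregate choices from $O(\log n)$ menus determine the share, the complete ranking, the attention parameters and the references of every type. Rankings and reference sets are otherwise unrestricted. Uniqueness is among populations with at most $K$ types, and holds outside a null set of numerical parameters.

Section 2 presents the model and characterizes the identifying collections. Section 3 counts menus, and Section 4 treats populations. Section 5 discusses earlier work. Appendix 1 contains the proofs of Theorems 1--4. Appendix 2 considers correlated attention and sampling error for a single DM without references.

\section{Random Attention Model with Unobserved References: Limited Data}

Let $X$ be a set of $n\ge2$ alternatives. A menu is a non-empty subset of $X$. The default $a^*$ stands for abstention and is ranked below every alternative. Logarithms are natural unless a base is shown. The following is the RAM-UR-IRA of \cite{Bansal}.

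\begin{definition}
A \textbf{type} is a pair $\tau=(\succ,\gamma)$, where $\succ$ is a strict total order on $X$ and $\gamma:X\to(0,1]$. Its set of \textbf{references} is $E=\{x:\gamma(x)=1\}$. Its choice probabilities are
\begin{equation}\label{model}
p_\tau(x,A)=\gamma(x)\prod_{y\in A;\,y\succ x}(1-\gamma(y))\quad(x\in A),\qquad
p_\tau(a^*,A)=\prod_{y\in A}(1-\gamma(y)),
\end{equation}
with $p_\tau(x,A)=0$ for $x\in X\setminus A$.
\end{definition}

The DM notices each available $x$ independently with probability $\gamma(x)$, and takes the best alternative that she notices. She notices something better than $x$ exactly when she chooses something better than $x$. Hence
\begin{equation}\label{hazard}
p_\tau(x,A)=\gamma(x)\Big(1-\sum_{y\succ x}p_\tau(y,A)\Big)\qquad\text{for all }x\in A.
\end{equation}

\begin{definition}
A \textbf{design} is a collection $\A$ of menus. Two types \textbf{agree} on $\A$ if they have the same choice probabilities in every $A\in\A$. The design \textbf{identifies} $\tau$ if no other type agrees with $\tau$ on $\A$.
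\end{definition}

The competing type may have any number of references. Call a type \textit{generic} if the numbers $(\gamma(x))_{x\notin E}$ satisfy no non-zero polynomial equation with rational coefficients. There are countably many such equations. So, for each $\succ$ and $E$, Lebesgue-almost every $\gamma$ is generic.

\subsection{Characterization}

Fix $0\le d\le n-2$. Each of the following conditions is required for all distinct $x,y\in X$ and all $T\subseteq X\setminus\{x,y\}$ with $|T|\le d$.

\textbf{Co-occurrence (CO):} Some menu of $\A$ is disjoint from $T$ and contains both $x$ and $y$.

Two alternatives must compete somewhere. They must do so in the absence of better references, which would drive both choice probabilities to zero. Since the references are unknown, the condition ranges over all possible sets $T$.

\textbf{Separation (SEP):} Some menu of $\A$ is disjoint from $T$ and contains exactly one of $x$ and $y$.

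If two adjacently ranked alternatives always appear together, reversing their ranking can be offset by a change in attention.

\textbf{Nested Separation (N-SEP):} There are menus $A\subset B$ in $\A$, disjoint from $T$, such that $B$ contains both $x$ and $y$ and $A$ contains exactly one of them.

N-SEP implies CO and SEP. The menus $A$ and $B$ may differ in many other alternatives, so one pair of menus can serve many pairs of alternatives.

\begin{theorem}
Let $0\le d\le n-2$.
\begin{enumerate}
\item A design identifies every generic type with at most $d$ references if and only if it satisfies CO and SEP.
\item A design that satisfies N-SEP identifies every type with at most $d$ references.
\end{enumerate}
\end{theorem}

\textbf{Example 3.} Let $X=\{1,2,3,4\}$ and suppose that we observe:
\[
\begin{array}{c|cccc}
A&p(1,A)&p(2,A)&p(3,A)&p(4,A)\\\hline
X&0.4&0.24&0.2&0.1\\
\{1,2\}&0.5&0.4&&\\
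\{1,3\}&0.4&&0.2&
\end{array}
\]
The best alternative has the same probability wherever it is offered, which rules out 1 and 2. If 4 were best, 3 would be chosen less often from $X$ than from $\{1,3\}$. So 3 is best and $\gamma(3)=0.2$. Divide the other probabilities by $0.8$ in the menus containing 3, and repeat. This yields $3\succ1\succ4\succ2$, with attention parameters $0.2$, $0.5$, $0.25$ and $0.8$ respectively.

\section{Random Attention Model with Unobserved References: Number of Menus}

\subsection{Menus Fixed in Advance}

Let $m(n,d)$ be the least size of a design that identifies every type with at most $d$ references.

\begin{theorem}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item $m(n,0)=\lceil\log_2n\rceil+1$.
\item For $1\le d\le n-2$, $m(n,d)\le 8(d+2)^3\log n$. If also $n\ge d^4$, then
\[m(n,d)\ge c\,\frac{d^3\log n}{\log(d+1)}.\]
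\item $m(n,n-2)=\binom n2+n-1$.
\end{enumerate}
The lower bounds remain valid if only generic types must be identified.
\end{theorem}

Inattention therefore helps the analyst. A rational DM reveals only her favorite in each menu, so her two worst alternatives can be ranked only by the menu consisting of those two. A DM without references chooses every available alternative some of the time, and each probability carries information about what is ranked above it. References shut off part of this information, and part 2 measures the cost.

\subsection{Menus Chosen Sequentially}

A \textit{sequential experiment} selects each menu as a function of the probabilities observed so far, and finally names a type. Let $m^{s}(n,d)$ be the least worst-case number of menus among experiments that name the correct type whenever it has at most $d$ references.

\begin{theorem}
There is an absolute constant $C$ such that, for all $1\le d\le n-2$,
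\[\frac{d\log n}{4\log(d+1)}\le m^{s}(n,d)\le C\,\frac{d\log n}{\log(d+1)}.\]
\end{theorem}

A sequential experiment can locate the references first and then withhold them. A fixed design must guard against every possible set of references at once. When $n\geq d^4$, this costs a factor of order at least $d^2$.

\section{Random Attention Model with Unobserved References: Heterogeneous Populations}

I now let preferences, attention and references all vary across people.

\begin{definition}
A \textbf{population} of $K$ types consists of types $\tau_t=(\succ_t,\gamma_t)$ and shares $w_t>0$, $t=1,\dots,K$, with $\sum_tw_t=1$. It generates the aggregate probabilities
\[p(x,A)=\sum_{t=1}^Kw_t\,p_{\tau_t}(x,A).\]
It is \textbf{generic} if $w_1,\dots,w_{K-1}$ and the attention parameters $\gamma_t(x)$ that are less than one jointly satisfy no non-zero polynomial equation with rational coefficients. A design \textbf{identifies} it if every population of at most $K$ types with the same aggregate probabilities on the design is a relabeling of it.
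\end{definition}

For given rankings and reference sets, almost all shares and attention parameters are generic. Genericity does not restrict the rankings or the reference sets. In particular, different types may have the same ones.

\begin{theorem}
There is an absolute constant $C$ with the following property. Let $K\ge2$, $d\ge0$ and $n\ge C(Kd+1)(\log K)^2$. Then there is a design with at most
\[C\,K^2(Kd+1)^4(\log K)^7\,\log n\]
menus that identifies every generic population of $K$ types with at most $d$ references each.
\end{theorem}

The design depends only on $n$, $K$ and $d$. Since it identifies the population, it also determines demand in every menu that was never offered.

The order $\log n$ is optimal. The change of type used to prove the necessity of CO and SEP can be applied to one member of a population, so the lower bounds of Theorem 2 still apply. I do not claim that the powers of $K$ and $d$ are optimal.

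Even with all menus, some null set must be excluded. Give two equally large groups the same $\gamma$ and the rankings $1234$ and $2143$. They cannot be told apart from groups with the rankings $1243$ and $2134$, as in the example of \cite{Fishburn}. A bound on the number of competing types is also needed. Since (\ref{model}) is affine in each $\gamma(x)$, any type with $\gamma(x)<1$ is the average of two other types.

The design is built from small factorial experiments. Each has a base set, which is always offered, and $2\lceil\log_2K\rceil+1$ large groups of alternatives, which are switched on and off in all combinations. Within a type, switching on a group multiplies the probability of a base alternative by a constant. Aggregate demand for that alternative is thus a sum of $K$ products.

Such a sum need not decompose uniquely, because types that rank the alternative near the top hardly respond to the groups. The proof recovers only the terms of types that respond to every group. It then reads a type's attention to $y$ from the demand for alternatives ranked \textit{below} $y$, or from abstention. This argument compares two generic populations. A further step shows that any competing population must itself be generic on the alternatives that are no one's true reference.

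\section{Literature Overview}

The model without references is due to \cite{MM14}. \cite{Kovach23} study attention directed by an observed reference, and \cite{Bansal} makes the references unobserved. Theorems 1 and 2 obtain the uniqueness conclusion of his Theorem 3 from a small part of the data when references are few. \cite{Horan} studies the IRA model when abstention is not observed, a case that I do not treat. \cite{Cattaneo} impose only monotonicity on attention and identify preferences partially, also with incomplete data.

The closest work on the number of menus is \cite{Yu}, who use logarithmically many assortments to identify the nests of a nested logit model. The idea of pairing the full assortment with menus indexed by digits, which I use in part 1 of Theorem 2, appears there and is classical in search theory. Their object is a partition of the products. Here it is a complete ranking, parts of which may be concealed by unknown references, or a mixture of such rankings. \cite{Kumar} studies menu experiments that identify deterministic preference types.

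Heterogeneous preferences under random attention are studied by \cite{Kashaev}, who obtain partial identification, and by \cite{ABKK}, who take attention to be independent of preferences. \cite{Overload} use an observed list order. \cite{Dardanoni20} recover cognitive heterogeneity without menu variation, and \cite{Dardanoni23} use the joint distribution of choices across menus. \cite{Kops} give conditions for identifying behavioral types from qualitative knowledge of their behavior. Theorem 4 uses a parametric attention rule and finitely many types, but needs no list, no linked choices and no knowledge of the rankings. I am not aware of an earlier logarithmic bound for populations of this kind.

Several tools come from other fields. Condition CO defines a $(2,d)$-cover-free family. The lower bound of order $d^3\log n/\log d$ for such families is due to \cite{Stinson}. I include a short proof along the lines of \cite{Ruzsa} and \cite{Furedi}. The factor $\log d$ that Theorem 2 leaves open is the familiar gap in that literature. Lemma 1 adapts the arguments of \cite{Kruskal} and \cite{Allman}, and the latter also use $2\lceil\log_2K\rceil+1$ binary variables. Their theorems do not apply directly, since some terms of the sums considered here can be degenerate for all parameter values.

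\section*{Appendix}
\subsection*{Appendix 1}

\textbf{Proof of Theorem 1}

\textit{Necessity in part 1:}

Suppose that CO or SEP fails at $(x,y,T)$. Take any type whose set of references is $T$ and which ranks the members of $T$ first, then $x$, then $y$. Let $\succ'$ exchange $x$ and $y$. In a menu that meets $T$, the best available member of $T$ is chosen with certainty, whatever the order of $x$ and $y$ and the attention they receive. So only menus disjoint from $T$ matter.

If none of these contains both $x$ and $y$, then $(\succ',\gamma)$ agrees with $(\succ,\gamma)$. If each contains both or neither, set
\[\gamma'(y)=\gamma(y)(1-\gamma(x)),\qquad\gamma'(x)=\frac{\gamma(x)}{1-\gamma'(y)},\]
and $\gamma'=\gamma$ elsewhere. Both new values lie in $(0,1)$. The probabilities of $x$ and $y$ are unchanged. Since $(1-\gamma'(x))(1-\gamma'(y))=(1-\gamma(x))(1-\gamma(y))$, so are all the others. In both cases the competing type has the same references as the original one.

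\textit{Sufficiency in part 1:}

Let $\tau=(\succ,\gamma)$ be generic with $|E|\le d$, write $p=p_\tau$, and let $(\succ',\gamma')$ agree with $\tau$ on $\A$. Fix $x\ne y$ and put $T=E\setminus\{x,y\}$. By CO and SEP, after exchanging the names of $x$ and $y$ if necessary, there are $A,B\in\A$ disjoint from $T$ with $x,y\in B$, $x\in A$ and $y\notin A$. Applying (\ref{hazard}) to the competing type and eliminating $\gamma'(x)$ gives
\[p(x,B)\Big(1-\sum_{z\succ'x}p(z,A)\Big)=p(x,A)\Big(1-\sum_{z\succ'x}p(z,B)\Big).\]
This is a polynomial equation with integer coefficients in $(\gamma(z))_{z\notin E}$, so it holds identically. Substitute $\gamma(z)=0$ for all $z\notin E\cup\{x,y\}$. Since $A$ and $B$ avoid $T$, we obtain
\[p(x,\{x,y\})=\gamma(x)\big(1-\mathbf 1[y\succ'x]\,p(y,\{x,y\})\big).\]
By (\ref{hazard}), the same equation holds with $\succ$ in place of $\succ'$. If $p(y,\{x,y\})>0$, the two orders therefore rank $x$ and $y$ alike. Otherwise $x$ is a reference and $x\succ y$. Then $p(y,B)=0<p(x,B)$, which by (\ref{hazard}) forces $x\succ'y$. Hence the two orders coincide.

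For any $x$, put $T=E\setminus\{x\}$ and take $y\notin T\cup\{x\}$, which exists because $d\le n-2$. CO supplies a menu in which $x$ has positive probability. Equation (\ref{hazard}) then gives $\gamma'(x)=\gamma(x)$.

\textit{Part 2:}

Let $(\succ,\gamma)$ have at most $d$ references and agree with $(\succ',\gamma')$ on $\A$. Suppose inductively that the two orders begin with the same alternatives $U\ne X$, in the same sequence, and that $\gamma=\gamma'$ on $U$. Initially $U=\emptyset$. Put $T=U\cap E$. For $A\in\A$ disjoint from $T$ and $z\in A\setminus U$, define
\[f(z,A)=\frac{p(z,A)}{\prod_{b\in A\cap U}(1-\gamma(b))}.\]
Under either type, $f(z,A)$ is the probability of choosing $z$ from $A\setminus U$.

Let $x$ and $x'$ be the best members of $X\setminus U$ under $\succ$ and $\succ'$, and suppose that $x\ne x'$. Take $A\subset B$ from N-SEP for $(x,x',T)$. If $x\in A$, the first type gives $f(x,A)=f(x,B)=\gamma(x)>0$. The second type gives $f(x,B)\le(1-\gamma'(x'))f(x,A)$, a contradiction. The case $x'\in A$ is symmetric. So $x=x'$.

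Since $|T|\le d\le n-2$, some $A\in\A$ contains $x$ and avoids $T$. Then $\gamma(x)=f(x,A)=\gamma'(x)$, which completes the induction.\done

\textbf{Proof of Theorem 2}

The lower bounds below use only CO and SEP. By Theorem 1, they also apply to the identification of generic types.

\textit{Part 1:}

Suppose that $m$ menus satisfy CO and SEP. Associate with each alternative the set of menus containing it. These $n$ sets are distinct and intersect pairwise. No two are complementary, so $n\le2^{m-1}$.

Conversely, label the alternatives $0,\dots,n-1$. Offer $X$ and, for each of the $\lceil\log_2n\rceil$ binary digits, the menu of alternatives whose digit is one. N-SEP holds for $d=0$ with $B=X$.

\textit{Part 2, upper bound:}

Put $q=1/(d+2)$. Draw a pair $A\subseteq B$ by placing each alternative independently in $A$ with probability $q$, in $B\setminus A$ with probability $q$, and outside $B$ otherwise. The pair meets the requirement of N-SEP for a given $(x,y,T)$ with probability at least
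\[2q^2(1-2q)^d\ge\frac{2}{e^{2}(d+2)^2}.\]
It suffices to treat $|T|=d$, and there are fewer than $n^{d+2}$ such triples. By the union bound, $\lceil\frac12e^2(d+2)^3\log n\rceil$ independent pairs serve all triples with positive probability. They contain at most $8(d+2)^3\log n$ menus.

\textit{Part 2, lower bound:}

For $d\le2$ the bound follows from part 1. Let $d\ge3$, put $k=\lfloor d/3\rfloor$, and let $m$ menus satisfy CO.

Select $k$ alternatives in turn. Each time, take an unselected alternative that belongs to the most surviving menus, and delete those menus. The numbers deleted are non-increasing, so afterwards every unselected alternative belongs to at most $m/k$ surviving menus. Select a further alternative $x$ and keep only the surviving menus that contain it. Then select $k$ more alternatives by the same rule as before.

For each of the $n-2k-1\ge n-d$ unselected alternatives $y$, the set $V(y)$ of surviving menus containing $y$ has at most $m/k^2$ members. Split $V(y)$ into $k$ possibly empty parts, each of size at most $s=\lceil m/k^3\rceil$.

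Suppose that every part lies in $V(z)$ for some unselected $z\ne y$. These at most $k$ alternatives, together with the $2k$ selected alternatives other than $x$, meet every menu containing both $x$ and $y$. This contradicts CO. So each unselected $y$ has a part that lies in no other $V(z)$, and these parts are distinct. Hence
\[n-d\le\sum_{j\le s}\binom mj\le\Big(\frac{em}{s}\Big)^s\le(ek^3)^s\le d^{3s}.\]
When $n\ge d^4$ we have $\log(n-d)\ge0.99\log n$ and $1\le\log n/(4\log d)$. Therefore
\[m>k^3(s-1)\ge0.08\,k^3\,\frac{\log n}{\log d}.\]
The bound follows because $k\ge d/5$.

\textit{Part 3:}

Take $T=X\setminus\{x,y\}$. CO requires every binary menu, and SEP requires all singletons but one. These menus satisfy N-SEP.\done

\textbf{Proof of Theorem 3}

\textit{Upper bound:}

Offer $X$, remove the alternatives chosen with positive probability, offer the rest, and continue. At most $d+1$ menus divide $X$ into tiers $X_1,X_2,\dots$, each ranked above the next. A tier obtained with zero abstention contains exactly one reference, which is its worst member. A tier obtained with positive abstention is the last tier and contains no reference.

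For each tier with a reference, keep a set $C_i$ known to contain that reference, starting with $C_i=X_i$. Call the tier open if $|C_i|\ge2$. Put $b=\lceil d^{1/3}\rceil+1$. While at least $b^2$ tiers are open, pick $B_i\subseteq C_i$ of size $\lceil|C_i|/b\rceil$ in each open tier, and offer the union.

\textbf{Case 1:} Abstention has probability zero. The last tier $i$ from which something is chosen has its reference in $B_i$. Replace that $C_i$ by $B_i$. This case occurs at most $d\lceil\log_bn\rceil$ times.

\textbf{Case 2:} Abstention has positive probability. Replace $C_i$ by $C_i\setminus B_i$ in every open tier. This multiplies $\prod_i|C_i|$ by at most $(1-1/b)^{b^2}\le e^{-b}$. The product starts at no more than $n^d$, so this case occurs at most $(d/b)\log n$ times.

Once fewer than $b^2$ tiers are open, find their references by bisection, using at most $b^2\lceil\log_2n\rceil$ menus. Now $E$ is known. Apply part 1 of Theorem 2 to $X\setminus E$, and place each reference at the bottom of its tier. This determines the type. Since $n>d$, each of the counts above is $O(d\log n/\log(d+1))$.

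\textit{Lower bound:}

Put $\ell=\lfloor n/d\rfloor$ and fix disjoint sets $X_1,\dots,X_d$ of size $\ell$. Consider the types that rank these tiers in this sequence, with any order inside each tier, and that give attention $1/j$ to the $j$-th worst member of a tier. Any other alternatives come last, in a fixed order and with attention $1/2$. Each such type has $d$ references. If the $j$ worst members of a tier are all offered, (\ref{model}) gives them equal probabilities, and nothing below them is chosen.

I construct answers to a given experiment while maintaining non-empty sets $C_i\subseteq X_i$, initially $C_i=X_i$. The members of $X_i\setminus C_i$ have fixed positions at the top of their tier. Every way of ordering the sets $C_i$ will be consistent with the answers given so far.

When $A$ is offered, let $q_i=|A\cap C_i|/|C_i|$ for $i\le d$, and let $q_{d+1}=1$. The $d+1$ numbers $q_i\prod_{j<i}(1-q_j)$ sum to one. Choose $i$ for which this number is at least $1/(d+1)$. Replace $C_j$ by $C_j\setminus A$ for $j<i$ and, if $i\le d$, replace $C_i$ by $C_i\cap A$. Put the discarded alternatives in the best free positions of their tiers.

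The new sets $C_j$ with $j<i$ are absent from $A$. If $i\le d$, the new $C_i$ is offered in full and nothing below it is chosen. So the answer at $A$ does not depend on the orders inside the new sets.

Each menu divides $\prod_j|C_j|$ by at most $d+1$, and the experiment cannot stop until this product is one. Thus $m^s(n,d)\ge d\log\ell/\log(d+1)$.

Also $m^s(n,d)\ge d$. Indeed, at most one reference has positive probability in any menu, and the attention parameter of a reference that is never chosen can be lowered without changing any answer. Averaging the two bounds gives
\[m^s(n,d)\ge\frac{d\log((d+1)\ell)}{2\log(d+1)}.\]
Finally, $(d+1)\ell\ge\max\{2,n/2\}\ge\sqrt n$.\done

\textbf{Proof of Theorem 4}

\textit{The design:}

Put
\[r=\lceil\log_2K\rceil,\quad L=2r+1,\quad D=Kd,\quad q=\frac1{(L+1)(D+1)},\quad h=\Big\lceil\frac{\log(2L)}q\Big\rceil.\]
For large $C$, the hypothesis on $n$ gives $n\ge D+h+3$.

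A \textit{frame} is a list $(G_0,G_1,\dots,G_L)$ of disjoint subsets of $X$. It generates the menus
\[A_S=G_0\cup\bigcup_{i\in S}G_i,\qquad S\subseteq[L]=\{1,\dots,L\},\]
with the empty set omitted. There are at most $2^L<8K^2$ of them. A frame \textit{avoids} $T$ if none of its sets meets $T$. I need a family of frames with the following property.

\textbf{Richness (RICH):} Whenever $T,H,\{x\},\{y\},\{z\}$ are pairwise disjoint, $|T|\le D$ and $|H|=h$, some frame avoids $T$ and satisfies
\[x,z\in G_0,\qquad y\in G_1,\qquad H\cap G_1=\emptyset,\qquad H\cap G_i\ne\emptyset\ \text{ for } i=2,\dots,L.\]

Draw a frame by assigning the alternatives independently, to each $G_i$ with probability $q$ and to none with the remaining probability $D/(D+1)$. The frame avoids $T$ with probability at least $1/e$. It places $x,y,z$ as required with probability $q^3$. Since $q\le1/4$, the set $H$ misses $G_1$ with probability
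\[(1-q)^h\ge e^{-2qh}\ge e^{-1/2}(2L)^{-2}.\]
Given that event, $H$ misses any one $G_i$ with $i\geq2$ with probability at most $(1-q)^h\le1/(2L)$. So it meets all of them with conditional probability at least $1/2$. Altogether the frame succeeds with probability at least $q^3/(36L^2)$.

It suffices to treat $|T|=D$, which leaves at most $n^{D+h+3}$ requirements. By the union bound, some family of
\[\big\lceil36L^2q^{-3}(D+h+3)\log n\big\rceil=O\big(L^7(D+1)^4\log n\big)\]
frames satisfies RICH. Let $\A$ consist of the menus generated by these frames. It has the size stated in the theorem. The pairs $G_0\subset G_0\cup G_1$ show that it satisfies N-SEP for $d$.

\textit{Sums of products:}

Write $\Q(\cdot)$ for the field generated by the listed numbers. Call a $K\times L$ complex matrix $\rho$ \textit{free} if its entries other than those equal to 1 form an algebraically independent family over $\Q$. For a row $t$ and $I\subseteq[L]$, define the vector
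\[\bu_t^I=\Big(\prod_{i\in S}\rho_{ti}\Big)_{S\subseteq I}.\]
For disjoint $I$ and $J$ we have $\bu_t^{I\cup J}=\bu_t^I\otimes\bu_t^J$. Write $\tilde\bu_s^I$ for the corresponding vectors of a second matrix $\rho'$.

\begin{lemma}
Let $\rho$ and $\rho'$ be free.
\begin{enumerate}
\item If $|J|=r$ and $\rho_{ti}\ne1$ for all $i\in J$, there is a linear functional $\varphi$, with coefficients in $\Q(\rho)$, such that $\varphi(\bu_t^J)=1$ and $\varphi(\bu_s^J)=0$ for all $s\ne t$.
\item Suppose that $\sum_sc_s\bu_s^{[L]}=\sum_sc'_s\tilde\bu_s^{[L]}$, that $c_t\ne0$, and that row $t$ of $\rho$ contains no 1. Then there is $s$ with $\rho'_{s1}=\rho_{t1}$ and $c'_s/c_t\in\Q(\rho,\rho')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $F_0$ be the field generated by the rows other than $t$. Since $K-1<2^r$, some non-zero functional with coefficients in $F_0$ vanishes at every $\bu_s^J$ with $s\ne t$. Its value at $\bu_t^J$ is a non-zero polynomial over $F_0$, evaluated at $(\rho_{ti})_{i\in J}$. These numbers are algebraically independent over $F_0$, so the value is non-zero. Divide by it.

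(2) Split $\{2,\dots,L\}$ into sets $J$ and $J'$ of size $r$, and put $I=J'\cup\{1\}$. Apply the functional $\varphi$ of part 1 to the factor indexed by $J$. This gives
\begin{equation}\label{isolate}
c_t\bu_t^I=\sum_s\beta_s\tilde\bu_s^I,\qquad\text{where }\beta_s=c'_s\,\varphi(\tilde\bu_s^J).
\end{equation}
Summing the coordinates with signs $(-1)^{|S|}$ yields
\[c_t\prod_{i\in I}(1-\rho_{ti})=\sum_s\beta_s\prod_{i\in I}(1-\rho'_{si}).\]
The left side is non-zero. So some $s$ has $\beta_s\ne0$ and $\rho'_{si}\ne1$ for all $i\in I$. Let $\varphi'$ be the functional that part 1 provides for $\rho'$, $s$ and $J'$. Applying it to (\ref{isolate}) gives
\[c_t\,\varphi'(\bu_t^{J'})\,(1,\rho_{t1})=\beta_s\,(1,\rho'_{s1}).\]
Since $\beta_s\ne0$, we get $\rho_{t1}=\rho'_{s1}$ and $c'_s/c_t=\varphi'(\bu_t^{J'})/\varphi(\tilde\bu_s^J)$.
\end{proof}

\textit{Identification:}

Fix a generic population as in the theorem. Let $\bar E$ be the union of its reference sets and put $Y=X\setminus\bar E$. Then $|\bar E|\le D$ and $|Y|\ge h+3$. Let $\A_Y$ consist of the menus generated by the frames that avoid $\bar E$.

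A \textit{formal population} consists of $K$ strict total orders on $Y$ and complex numbers $w_t$ and $\gamma_t(y)$, $y\in Y$, with two properties. First, $\sum_tw_t=1$. Second, the $N=K|Y|+K-1$ numbers $w_1,\dots,w_{K-1}$ and $\gamma_t(y)$ are algebraically independent over $\Q$. Its aggregate probabilities are defined by the same formulas as before, and still sum to one over $A\cup\{a^*\}$. The true population, restricted to $Y$, is a formal population.

In a formal or generic population, $w_1,\dots,w_K$ are linearly independent over the field generated by the attention parameters. To see this, rewrite $\sum_t\kappa_tw_t=0$ as $\kappa_K+\sum_{t<K}(\kappa_t-\kappa_K)w_t=0$, which forces every $\kappa_t$ to vanish.

\textbf{Claim 1:} \textit{If two formal populations have the same aggregate probabilities on $\A_Y$, then $\Q(\gamma)=\Q(\gamma')$ and $w'$ is a permutation of $w$.}

\begin{proof}
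Take a frame avoiding $\bar E$ with $G_0\ne\emptyset$, and let $v\in G_0\cup\{a^*\}$. By (\ref{model}),
\[p(v,A_S)=\sum_tc_t\prod_{i\in S}\rho_{ti}(v),\qquad c_t=w_t\,p_{\tau_t}(v,G_0)\ne0,\qquad\rho_{ti}(v)=\prod_{b\in G_i;\,b\succ_tv}(1-\gamma_t(b)).\]
An entry $\rho_{ti}(v)$ equals 1 exactly when its product is empty. The other entries are products over disjoint sets of algebraically independent numbers, so $\rho(v)$ is free. The same holds for the second population. By Lemma 1,
\begin{equation}\label{field}
\rho_{t1}(v)\in\Q(\gamma')\quad\text{whenever each of }G_2,\dots,G_L\text{ contains some }b\succ_tv.
\end{equation}
Indeed, either $\rho_{t1}(v)=1$, or row $t$ contains no 1 and part 2 of the lemma applies.

Fix $t$ and $y\in Y$. I show that $\gamma_t(y)\in\Q(\gamma')$. Ranks refer to $\succ_t$ on $Y$, and RICH is used with $T=\bar E$.

\textbf{Case 1:} $y$ is among the best $h+1$ alternatives. Let $H$ consist of the other $h$. Let $z$ have rank $h+2$ and $x$ have rank $h+3$. In the frame given by RICH, (\ref{field}) applies to $z$, and $\rho_{t1}(z)=1-\gamma_t(y)$.

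\textbf{Case 2:} $y$ has rank at least $h+2$. Let $H$ consist of the best $h$ alternatives. Let $x$ be immediately above $y$, and let $v\in Y\cup\{a^*\}$ be immediately below $y$. Put $z=v$ if $v\ne a^*$. Otherwise let $z$ be any member of $Y\setminus(H\cup\{x,y\})$. In the frame given by RICH, (\ref{field}) applies to both $x$ and $v$, and $\rho_{t1}(v)/\rho_{t1}(x)=1-\gamma_t(y)$.

Thus $\Q(\gamma)\subseteq\Q(\gamma')$. By symmetry the two fields are equal. Call this field $F$.

Now take any of the frames just used, and let $v=a^*$. No entry of $\rho(a^*)$ is 1. By Lemma 1, for each $t$ there is $s(t)$ such that $\kappa_t=w'_{s(t)}/w_t$ lies in $F$. Each $\kappa_t$ is non-zero. As the $w_t$ are linearly independent over $F$, the map $t\mapsto s(t)$ is injective, and hence a permutation. Then $\sum_t\kappa_tw_t=1=\sum_tw_t$, so every $\kappa_t$ equals 1.
\end{proof}

\textbf{Claim 2:} \textit{If a population of at most $K$ types has the true aggregate probabilities on $\A_Y$, then it has $K$ types and its restriction to $Y$ is a formal population.}

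\begin{proof}
Let $\Lambda$ be the field generated by the true shares and the true attention parameters on $Y$. Let $P\subseteq\Lambda$ be the field generated by the aggregate probabilities on $\A_Y$. Both fields are countable.

Any field embedding $\Lambda\to\mathbb C$ that fixes $P$ sends the true parameters to those of a formal population with the same orders and the same probabilities on $\A_Y$. By Claim 1, the images lie in $\Lambda$. Since there are finitely many parameters, there are only countably many such embeddings.

Suppose that $\Lambda$ were not algebraic over $P$. A transcendence basis of $\Lambda$ over $P$ could then be sent to any of the uncountably many complex tuples of the same length that are algebraically independent over $P$. Each such map extends to $\Lambda$, because $\mathbb C$ is algebraically closed. This is a contradiction. So $P$ has the same transcendence degree over $\Q$ as $\Lambda$, namely $N$.

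A competing population with $K'\le K$ types has $K'|Y|+K'-1\le N$ numerical parameters on $Y$. They generate a field that contains $P$. Hence $K'=K$, and these parameters are algebraically independent.
\end{proof}

Now let a population $(w'_t,\tau'_t)$ of at most $K$ types have the true aggregate probabilities on $\A$. By Claims 1 and 2, it can be relabeled so that $w'=w$, and its attention parameters on $Y$ lie in the field $F$ generated by the true ones. For $A\in\A_Y$ and $x\in A$,
\begin{equation}\label{linear}
\sum_tw_t\big(p_{\tau_t}(x,A)-p_{\tau'_t}(x,A)\big)=0,
\end{equation}
and each bracket lies in $F$. So each bracket is zero. By RICH, the design $\A_Y$ satisfies N-SEP on $Y$ for $d=0$. Part 2 of Theorem 1 gives $\gamma'_t=\gamma_t$ on $Y$ for every $t$.

\textbf{Claim 3:} \textit{$\gamma'_t(y)=\gamma_t(y)$ for every $t$ and every $y\in\bar E$.}

\begin{proof}
Apply RICH to $y$, with $T=\bar E\setminus\{y\}$ and with $x$, $z$ and $H$ in $Y$. In the resulting frame, $y\in G_1$ is the only alternative outside $Y$. Let $J=\{2,\dots,r+1\}$. Put $\rho_{ti}=\prod_{b\in G_i}(1-\gamma_t(b))$ for $i\in J$, and $\rho_{ti}=1$ otherwise. This matrix is free and has no 1 in the columns $J$.

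Equating the abstention probabilities of the two populations in the menus $A_{S\cup\{1\}}$, $S\subseteq J$, gives
\[\sum_tw_t\big(\gamma'_t(y)-\gamma_t(y)\big)\prod_{b\in(G_0\cup G_1)\setminus\{y\}}(1-\gamma_t(b))\;\bu_t^J=0.\]
The vectors $\bu_t^J$ are linearly independent by part 1 of Lemma 1. The shares and the products are positive, so the claim follows.
\end{proof}

The two populations now have the same shares and the same attention parameters on all of $X$. Equation (\ref{linear}) holds for every $A\in\A$, with each bracket in the field generated by all the true attention parameters. Linear independence of the shares shows that $\tau_t$ and $\tau'_t$ agree on $\A$. Since $\A$ satisfies N-SEP for $d$, part 2 of Theorem 1 gives $\tau'_t=\tau_t$ for every $t$.\done

\subsection*{Appendix 2}

This appendix returns to a single DM without references. It examines the roles of independence and of exact probabilities.

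In the random categorization model of \cite{Aguiar}, the DM draws a set $C\subseteq X$ from a distribution $\pi$. She chooses the best member of $C\cap A$, and abstains if there is none. The IRA model is the case in which $\pi$ is a product distribution. Suppose now only that $\pi$ has full support.

\begin{theorem}
A design determines the preference in every random categorization model with full support, among all such models, if and only if the following holds. For all distinct $x$ and $y$, it contains a menu $A\supseteq\{x,y\}$ together with $A\setminus\{x\}$ or $A\setminus\{y\}$. The smallest such design has exactly $n$ menus.
\end{theorem}

\begin{proof}
\textit{Sufficiency:} The difference $p(x,A\setminus\{y\})-p(x,A)$ is zero if $x\succ y$. It is at least $\pi(\{x,y\})>0$ if $y\succ x$.

\textit{Necessity:} Suppose that the condition fails at $x,y$. Rank $x\succ y$ below $Z=X\setminus\{x,y\}$. Let $\pi$ give probability $\varepsilon$ to each set containing both $x$ and $y$, and divide the rest equally among the other sets. For $S\subseteq Z$, let $\delta_S$ be the probability that the drawn set contains $x$ and $y$ and misses $S$. By M\"obius inversion there is a real function $\sigma$ on the subsets of $Z$ with
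\[\sum_{C\subseteq Z\setminus S}\sigma(C)=\delta_S\,\mathbf 1[S\cup\{x,y\}\in\A]\qquad\text{for all }S\subseteq Z.\]
Obtain $\pi'$ by adding $\sigma(C)$ to $\pi(C\cup\{x\})$ and subtracting it from $\pi(C\cup\{y\})$, for each $C\subseteq Z$. Since $\sigma$ is proportional to $\varepsilon$, $\pi'$ is a distribution with full support when $\varepsilon$ is small.

Use $\pi'$ with the order that exchanges $x$ and $y$. The probabilities of the members of $Z$ do not change. In a menu $S\cup\{x,y\}\in\A$, the exchange moves probability $\delta_S$ from $x$ to $y$, and $\sigma$ moves it back. If $S\cup\{x\}$ or $S\cup\{y\}$ is in $\A$, then $S\cup\{x,y\}$ is not, so nothing changes in that menu. The two models agree on $\A$.

\textit{Size:} Join two menus of $\A$ by an edge labeled $y$ if they differ only in $y$. The condition requires at least $n-1$ labels to occur. One edge for each label forms a forest, because a cycle uses each label an even number of times. So there are at least $n$ menus. The menu $X$ together with $n-1$ of the menus $X\setminus\{y\}$ attains this number.
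\end{proof}

Thus the logarithmic rate fails if correlation is unrestricted. The last result returns to independent attention. It shows that, when abstention is bounded away from zero, using few menus costs at most logarithmic factors in the worst-case number of observations.

\begin{theorem}
Let $0<g\le1/2$, $\eta>0$ and $0<\delta<1$. Consider the class of types with $\gamma(x)\ge g$ for all $x$ and $p_\tau(a^*,X)\ge\eta$, and suppose that it is non-empty. There is a design of $m=2\lceil\log_2n\rceil+1$ menus such that
\[M=\Big\lceil\frac{300\log(4nm/\delta)}{\eta g^3}\Big\rceil\]
independent choices from each menu recover the preference with probability at least $1-\delta$. Conversely, consider any procedure that draws a fixed total number of choices, from arbitrary and sequentially chosen menus. If it recovers the preference with probability at least $3/4$ throughout the class, it needs at least $1/(4g^3)$ choices.
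\end{theorem}

\begin{proof}
Use $X$, the binary-digit menus and their complements. Suppose that the best alternatives $U$ have been ranked correctly. For $x\in A\setminus U$, put
\[f(x,A)=\frac{p(x,A)}{1-\sum_{b\in U}p(b,A)},\qquad R(x)=\max_{A\in\A:\,x\in A}\frac{f(x,A)}{f(x,X)}.\]
The best remaining alternative has $R=1$. Every other remaining alternative appears in a menu without the best one, so it has $R\ge1/(1-g)$. Rank next the alternative with the smallest empirical value of $R$.

Along the true order, these formulas involve at most $2nm$ probabilities, each at least $g\eta$. By the Chernoff bound, each has relative error greater than $g/10$ with probability at most $2\exp(-M\eta g^3/300)\le\delta/(2nm)$. If none does, every empirical $R$ is within a factor $\lambda=\big(\frac{1+g/10}{1-g/10}\big)^2$ of its true value. Since $\lambda^2<e^g<1/(1-g)$, every step is then correct.

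For the converse, take $\gamma\equiv g$ and two orders that differ only in their best two alternatives. Both types belong to the class. In any menu, the Kullback--Leibler divergence between their choice distributions is at most $g^2\log\frac1{1-g}\le2g^3$. A successful procedure makes the total variation distance between the two distributions of observations at least $1/2$. By Pinsker's inequality their divergence is at least $1/2$, and the chain rule gives the bound.
\end{proof}

\end{document}
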